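# Benign Overfitting with Feature Learning via Decomposing Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained neural networks can fit noisy labels exactly and still predict well. Existing proofs for two-layer networks in high dimension either reduce the network to a kernel method or require the dimension $d$ to be at least of the order of the sample size $n$. For $n\gg d$, analyses of the training dynamics instead suggest that interpolation erases the learned features. We prove that feature learning and benign overfitting can coexist in this regime. We run unregularized gradient flow on both layers of a wide network, with Gaussian multi-index data and $n$ polynomially smaller than $d^2$. The flow converges to an interpolant whose quadratic part is a soft-thresholded version of the target's, with a threshold set by the output scale. Below an explicit critical scale, the interpolant is consistent for low-rank quadratic targets, on which every kernel method fails, and is asymptotically Bayes optimal for noisy XOR. The proof decomposes the dynamics into a low-dimensional signal component and a stable noise component.

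## 1 Introduction

Benign overfitting is the ability of a model to interpolate noisy data while approaching the optimal test error. It is well understood for linear models (Bartlett et al., 2020) and for networks that stay close to their linearization (Montanari & Zhong, 2022). Extending the theory beyond this linear regime is a central challenge in the survey of Bartlett, Montanari & Rakhlin (2021), because linearized networks cannot discover hidden low-dimensional structure.

A second line of work, starting with Frei et al. (2022) and Cao et al. (2022), treats nonlinear training. It needs $d\gtrsim n$, and usually $d\gtrsim n^2$, so that different samples barely interact. For $n\gg d$ the evidence points the other way. Montanari & Urbani (2025) predict that a network first learns the features and then unlearns them on its way to interpolation. Boncoraglio & Zdeborová (2026) observe that existing analyses of feature learning under label noise find late overfitting harmful. This leaves the following question.

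*When $n\gg d$, can gradient flow on a two-layer network fit every noisy label and still be consistent, on a problem where no kernel method is?*

There are two obstructions. Feature learning is an instability, so it amplifies small errors by a power of $d$. Interpolation takes infinite time, so generalization bounds that grow with the training time say nothing.

We address both with an idea of Teng, Ma & Yuan (2022). They compare standard training with *bias training* on the signal and *variance training* on the noise, and observe that the latter is slow and therefore stable. They use this to bound the risk of early-stopped linear and diagonal models. We find a range of output scales at which a neural network admits such a decomposition for all time. The instability is confined to a few scalar equations, while the noise is absorbed by a linear flow that adds almost no curvature.

Our contributions are as follows.

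- We answer the question affirmatively for standard smooth activations, i.i.d. initialization and polynomial width. For noisy phase retrieval and noisy XOR, the result holds at $n=d^\kappa$ for every $\kappa\in(5/3,2)$.
- We identify the limiting interpolant for general Gaussian multi-index models. This gives its exact asymptotic risk and the critical output scale $n/(d\log d)$.
- We prove a dynamics decomposition for the network that holds up to $t=\infty$.

### 1.1 Related Work

**Benign Overfitting with Fixed Features.** High-degree components of a kernel absorb noise and act as a ridge penalty (Ghorbani et al., 2021; Montanari & Zhong, 2022). Our variance component uses this mechanism. In fixed dimension, benign overfitting can be obtained with specially designed activations or initializations (Haas et al., 2023; Park et al., 2025).

**Benign Overfitting with Nonlinear Training.** Frei et al. (2022) assume $d\gtrsim n^2\log n$, and Karhadkar et al. (2024) reach $d=\Omega(n)$. Xu et al. (2024) and Meng et al. (2024) treat XOR-type clusters, also with $d\gg n$. Closest in spirit is the work of Zhou & Ge (2023) on sparse linear regression, which uses separate groups of parameters for signal and noise. Here the same neurons do both jobs.

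**Beyond Lazy Training.** The output scale controls laziness (Chizat et al., 2019). Hyperbolic-sine dynamics interpolate between the kernel and rich regimes of diagonal networks (Woodworth et al., 2020). Bai & Lee (2020) show, for a regularized and randomized training procedure, that the second-order Taylor term of a network can outperform its tangent kernel. The same term carries our signal.

**Stability.** Richards & Kuzborskij (2021) control stability through the negative curvature of the loss. We do so along a surrogate trajectory. Our last phase uses the standard path-length argument for a well-conditioned Jacobian (Oymak & Soltanolkotabi, 2019).

## 2 Preliminary

**Data distribution.** We observe $n$ i.i.d. copies of $(x,y)$ with $x\sim\mathcal N(0,I_d)$. The label depends on $x$ only through an unknown $r$-dimensional projection. Training is rotation equivariant, so we may write $x=(\xi,z)\in\mathbb R^r\times\mathbb R^{d-r}$, with $(\xi,y)$ independent of $z$. The law of $(\xi,y)$ does not depend on $d$, and $y$ is sub-exponential. After rotating $\xi$, set
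$$c_0=\mathbb Ey,\qquad c_1=\mathbb E[y\xi],\qquad \mathbb E[y(\xi\xi^\top-I)]=\operatorname{diag}(\theta_1,\dots,\theta_r).$$
Let $k\ge1$ be an upper bound on the number of distinct nonzero values of $|\theta_l|$. Put
$$\psi_0=y-c_0-c_1\cdot\xi,\qquad \psi_l=\xi_l^2-1\quad(1\le l\le r).$$

**Excess Risk.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a function or the operator norm of a linear map. The excess risk is $\mathcal E(f)=\|f-f^*\|^2$, where $f^*=\mathbb E[y|x]$. Functions are identified with their vectors of sample values when needed. The sample average is $\langle\cdot\rangle$, and $\|f\|_n^2=\langle f^2\rangle$.

**Network.** Let $\omega_j=(a_j,w_j)$ and $\phi(\omega_j,x)=a_j\sigma(w_j\cdot x)$. With $\hat{\mathbb E}$ denoting the average over $j\le m$, the network with output scale $\gamma$ is
$$f_\omega(x)=\gamma\,\hat{\mathbb E}\,\phi(\omega_j,x).$$
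Mean-field scaling is $\gamma=1$, and neural tangent scaling is $\gamma=\sqrt m$. The initial weights are independent: $a_j(0)=s_j$ is a uniform sign, and $w_j(0)=(b_j,g_j)\sim\mathcal N(0,I_d/d)$ is split in the same way as $x$.

**Assumption 1.** The activation $\sigma$ is $C^3$, and $\sigma',\sigma'',\sigma'''$ are bounded. For $G\sim\mathcal N(0,1)$, both $\mu_1=\mathbb E\sigma'(G)$ and $\mu=\mathbb E\sigma''(G)$ are nonzero.

Softplus, GELU and SiLU satisfy this assumption. We write $v=\operatorname{Var}\sigma'(G)>0$.

**Standard training.** For $V=(V_j)_{j\le m}$, let $\|V\|_\gamma^2=\gamma\hat{\mathbb E}|V_j|^2$ and $J_\omega V=\gamma\hat{\mathbb E}[\nabla\phi(\omega_j,\cdot)\cdot V_j]$. After a constant rescaling of time, gradient flow on the square loss is
$$\omega_j'=(J_\omega^*\rho)_j=\langle\rho\,\nabla\phi(\omega_j)\rangle,\qquad \rho=y-f_\omega. \tag{1}$$
It exists for all time because $\|\omega'\|_\gamma^2=-\frac12(\|\rho\|_n^2)'$.

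**Notation.** We parametrize the scale by $\lambda$ and set
$$\gamma=\frac{\lambda n}{d},\qquad \varepsilon=\sqrt{\frac dn},\qquad A=\frac d{\sqrt n},\qquad \alpha=\frac\gamma d=\frac\lambda{A^2},\qquad T=\frac{\log^2d}{\lambda}.$$
Positive constants $C,c'$ depend only on $\sigma$, the law of $(\xi,y)$, $k$ and the exponent $\kappa$ below. We write $L$ for $\log^Cd$ and $N$ for $(\lambda^{-1}\log d)^C$. These quantities may change from line to line. "W.h.p." means with probability tending to one as $d\to\infty$.

**Techniques in concentration.** We use the following standard consequences of symmetrization, decoupling and the scalar and matrix Khintchine inequalities (de la Peña & Giné, 1999; Vershynin, 2018).

**Proposition 1.** *Let $(X_i,Y_i)_{i\le n}$ be i.i.d. pairs of centered sub-exponential variables. Let $M_i$ be fixed matrices with dimensions at most $n$, and let $V_{ii'}$ be fixed vectors. For $p\ge2$ and $n\geq3$,*
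$$\Big\|\,\big\|\textstyle\sum_iX_iM_i\big\|\,\Big\|_{L^p}\le(p\log n)^C\max\Big\{\big\|\sum_iM_iM_i^\top\big\|,\big\|\sum_iM_i^\top M_i\big\|\Big\}^{1/2},$$
$$\Big\|\textstyle\sum_{i,i'}V_{ii'}(X_iY_{i'}-\mathbb EX_iY_{i'})\Big\|_{L^p}\le(p\log n)^C\Big(\sum_{i,i'}|V_{ii'}|^2\Big)^{1/2},$$
*where $C$ depends only on the sub-exponential norms.*

## 3 Warm-up: Bias Training

This paragraph is motivation only. Let $u_l$ be the time integral of the correlation between the residual and $\psi_l$. To leading order, the $l$-th coordinate of a neuron with sign $s$ is multiplied by $e^{s\mu u_l}$. The network then outputs $\frac12\chi(u_l)\psi_l$, where
$$\chi(u)=|\mu|\alpha\sinh(2|\mu|u).$$
Meanwhile, memorization of individual samples removes the residual at rate $\lambda v$.

We therefore define *bias training* by the noiseless equations
$$(u_l^b)'=\theta_l-\chi(u_l^b)-\lambda v\,u_l^b,\qquad u_l^b(0)=0. \tag{2}$$

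**Lemma 1.** *Let $0<\lambda\le1$ and $n\le d^2$. The solution of (2) moves monotonically to a limit $u_l^*$ with $e^{|\mu u_l^*|}\le C/\sqrt\alpha$. The value $\chi_l^*=\chi(u_l^*)$ satisfies $|\chi^*_l|\le|\theta_l|$ and is the unique solution of*
$$\chi_l^*+\frac{\lambda v}{2|\mu|}\operatorname{arsinh}\frac{\chi_l^*}{|\mu|\alpha}=\theta_l. \tag{3}$$
*If $d^2/n\to\infty$ and $\lambda\log(d^2/n)\to\lambda_\star\in[0,\infty]$, then*
$$\chi_l^*\to\operatorname{sign}(\theta_l)\Big(|\theta_l|-\frac{v\lambda_\star}{2|\mu|}\Big)_+.$$

**Proof.** The right side of (2) is strictly decreasing in $u_l^b$ and has a unique zero. This gives monotone convergence and (3). The two terms on the left of (3) have the same sign. Hence $|\chi_l^*|\le|\theta_l|$ and $e^{2|\mu u_l^*|}\le1+2|\theta_l|/(|\mu|\alpha)$. At any fixed positive argument, the second term of (3) tends to $v\lambda_\star/(2|\mu|)$. The last claim follows by monotonicity and oddness. $\square$

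Thus the signal needs time of order $\log d$, whereas memorization needs time $1/\lambda$. The signal is learned first when $\lambda\log d\to0$.

## 4 Decomposition for Two-Layer Networks

**Theorem 1 (The Limiting Interpolant).** *Let Assumption 1 hold, and fix $\kappa\in(2-\frac1{2k+1},2)$. There is $c>0$ with the following property. If*
$$n=\lfloor d^\kappa\rfloor,\qquad d^4\le m\le d^{\log d},\qquad d^{-c}\le\lambda\le1,$$
*then w.h.p. the flow (1) converges, and the limiting network $f_\infty$ satisfies*
$$f_\infty(x_i)=y_i\ \text{ for all }i\le n,\qquad \|f_\infty-f_\lambda\|^2\le\frac n{d^2}\log^Cd,$$
*where $f_\lambda=c_0+c_1\cdot\xi+\frac12\sum_{l=1}^r\chi_l^*\psi_l$.*

**Corollary 1 (Benign Overfitting and Its Threshold).** *Work in the setting of Theorem 1, and let $f^*_{\ge3}$ be the part of $f^*$ of Hermite degree at least three.*

*(a) If $\lambda\log(d^2/n)\to\lambda_\star\in[0,\infty]$, then in probability*
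$$\mathcal E(f_\infty)\to\|f^*_{\ge3}\|^2+\frac12\sum_{l=1}^r\min\Big\{|\theta_l|,\frac{v\lambda_\star}{2|\mu|}\Big\}^2.$$

*(b) If $f^*$ has degree exactly two, then $\mathcal E(f_\infty)\le(\lambda^2+n/d^2)\log^Cd$ w.h.p. The interpolant is consistent if and only if $\gamma=o(n/(d\log d))$.*

*(c) Let $y=\operatorname{sign}(\xi_1\xi_2)$, flipped independently with probability $\eta<1/2$. If $\kappa\in(5/3,2)$ and $\lambda\log d\to0$, the test error of $\operatorname{sign}f_\infty$ tends to $\eta$ in probability.*

The choice $\gamma=n/(d\log^2d)$ works in (b) and (c), and needs no knowledge of the noise level. Every single-index model has $k=1$. An example is phase retrieval, $y=\xi_1^2+\text{noise}$.

*Comparison with kernel methods.* A standard dimension count (cf. Kamath et al., 2020) shows that no fixed kernel achieves (b).

**Proposition 2.** *Let the hidden directions be a uniformly random orthonormal frame. Suppose $\hat f$ lies in the span of $n$ functions that depend only on the inputs and on independent randomness. If $n=o(d^2)$, then $\mathbb E\,\mathcal E(\hat f)\ge\frac12\sum_l\theta_l^2-o(1)$.*

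*Comparison with feature unlearning.* The prediction of Montanari & Urbani (2025) concerns $n$ proportional to $d$ and $md$ proportional to $n$, with mean-field or neural tangent initialization. Theorem 1 does not contradict it. It shows that unlearning is not forced by interpolation.

**Proof Sketch.** Complete proofs are in the Supplementary Materials. Lemmas 2–5 hold w.h.p. in the setting of Theorem 1.

For $\nu\in\mathbb R^n$, let $P_\nu(g)=\langle\nu\,\sigma'(g\cdot z)z\rangle$. Define the matrix
$$K_{ii'}=\frac\gamma n\,(z_i\cdot z_{i'})\,\mathbb E_g[\sigma'(g\cdot z_i)\sigma'(g\cdot z_{i'})].$$
This kernel sees only $z$, so every $\psi_l$ is pure noise to it. The linear flow $e^{-tK}$ is our *variance training*. We couple it to the signal through
$$\tilde\rho=\psi_0-\tfrac12\sum_{l=1}^r\chi(u_l)\psi_l-K\nu,\qquad \nu'=\tilde\rho,\qquad u_l'=\langle\tilde\rho\,\psi_l\rangle, \tag{4}$$
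starting from $\nu=0$ and $u=0$. This system does not depend on the neurons.

Let $\bar\omega_j=(s_j;0,g_j)$ and $\beta=(c_0-\frac12\sum_l\chi(u_l))/\mu$. The surrogate neurons are
$$\tilde\omega_j=\bar\omega_j+\underbrace{(0;e^{s_j\mu u}b_j,0)}_{\text{signal}}+\underbrace{(0;0,s_jP_\nu(g_j))}_{\text{noise }W_j}+\underbrace{\frac{s_j}\gamma\Big(0;\frac{c_1}{\mu_1},\beta g_j\Big)}_{\text{affine part}}, \tag{5}$$
where the exponential acts coordinatewise. Write
$$\Delta_j=\tilde\omega_j-\bar\omega_j,\qquad \bar J=J_{\bar\omega},\qquad Q=c_0+c_1\cdot\xi+\tfrac12\sum_{l=1}^r\chi(u_l)\psi_l.$$
For a single-neuron direction $V=(V^a,V^w)$, put $|V|_x=|V^a|+|V^w\cdot x|$.

First, the surrogate follows bias training, and the noise contributes little curvature.

**Lemma 2.** *For all $t\le T$ and all $j,l$, the following hold.*

*(a) $\|\tilde\rho\|_n\le Ce^{-c'\lambda t}$, $\|\tilde\rho\|_\infty\le L$, $|\chi(u_l)|+|u_l'|\le C$, and $|\chi(u_l(T))-\chi_l^*|\le L/A$.*

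*(b) The function $\Lambda=|\mu|\max_l|u_l'|$ satisfies $\exp\int_0^T\Lambda\le NA^k$.*

*(c) In Euclidean and operator norm respectively,*
$$\langle\tilde\rho\,\nabla\phi(\bar\omega_j)\rangle=(0;0,s_jP_{\tilde\rho}(g_j))+O(L\varepsilon^2),$$
$$\langle\tilde\rho\,\nabla^2\phi(\bar\omega_j)\rangle=s_j\mu\operatorname{diag}(0;u',0)+O(L\varepsilon).$$

Second, the surrogate nearly solves (1).

**Lemma 3.** *Let $F_j=\tilde\omega_j'-\langle\tilde\rho\,\nabla\phi(\tilde\omega_j)\rangle$ and $R=y-f_{\tilde\omega}-\tilde\rho$. For all $t\le T$ and all $j$,*
$$|\Delta_j|+\max_i|\Delta_j|_{x_i}\le N\varepsilon,\qquad |F_j|+|\tilde\omega_j(0)-\omega_j(0)|\le N\varepsilon^2.$$
*Moreover, $\|R(T)\|_n^2+\int_0^T\|R\|_n^2\le N\varepsilon^2$, and $\|f_{\tilde\omega}-Q-\bar JW\|\le N\varepsilon$ at time $T$.*

Third, standard training stays near the surrogate forever. This is our counterpart of the Dynamics Decomposition Condition of Teng et al. (2022).

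**Lemma 4.** *Let $D(t)=\omega(t)-\tilde\omega(\min\{t,T\})$. Then $\sup_{t\ge0}\|D(t)\|_\gamma\le NA^k\varepsilon$, and $\omega(t)$ converges to an interpolant.*

Finally, neither the noise component nor the deviation $D$ affects fresh inputs much.

**Lemma 5.** *We have $\|\bar JW(T)\|\le L/A$ and $\|f_\infty-f_{\tilde\omega(T)}\|\le NA^k\varepsilon$.*

Theorem 1 follows by adding these errors. $\square$

**Remark.** The result concerns gradient flow, smooth activations and wide networks. It does not reach $n\asymp d$, and we do not claim that the exponent $2-\frac1{2k+1}$ is optimal. At these scales the network learns only components of degree at most two. Feature learning here consists of the overlaps with the hidden directions growing from order $d^{-1/2}$ to order $\gamma^{-1/2}$.

# Supplementary Materials

Section A proves Theorem 1, with auxiliary lemmas collected in Section A.6. Section B proves Corollary 1 and Proposition 2.

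## A Proof for Two-Layer Networks

We have $A^{2k}\varepsilon\asymp d^{(4k+1-(2k+1)\kappa)/2}$. By the assumption on $\kappa$, we can fix $\tau>0$ such that, for large $d$,
$$A^{2k}\varepsilon\le d^{-2\tau},\qquad 1/A\le d^{-2\tau}.$$
Only finitely many factors $N$ occur below, and their exponents do not depend on $c$. We choose $c$ so small that each of them is at most $d^{\tau/2}$. Since $d^{3/2}\le n\le d^2$,
$$n^{-1/2}\le\varepsilon^2,\qquad d^{-1/2}\le\varepsilon\le1/A,\qquad \gamma\le\varepsilon^{-2}\le d,\qquad 1/\gamma\le N\varepsilon^2.$$
Because $\phi$ is linear in $a$, Assumption 1 gives, for $|a|\le2$,
$$|\nabla^q\phi[V_1,\dots,V_q]|\le C|V_1|_x\cdots|V_q|_x,\qquad q=2,3. \tag{6}$$
We work on the events of Lemmas 6–8, and write $\zeta=|z|/\sqrt d$ and $h=g\cdot z$.

### A.1 Proof of Theorem 1

Lemma 4 gives convergence and interpolation. At time $T$, Lemmas 2, 3 and 5 give
$$\|f_\infty-f_\lambda\|\le\|f_\infty-f_{\tilde\omega}\|+\|f_{\tilde\omega}-Q-\bar JW\|+\|\bar JW\|+\|Q-f_\lambda\|\le NA^k\varepsilon+L/A.$$
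Since $NA^{k+1}\varepsilon\le1$, this is at most $L/A=L\sqrt n/d$. $\square$

### A.2 Proof of Lemma 2

Since $\chi'>0$, equation (4) and Lemma 7 give
$$\tfrac12(\|\tilde\rho\|_n^2)'=-\langle\tilde\rho\,K\tilde\rho\rangle-\tfrac12\sum_l\chi'(u_l)(u_l')^2\le-c'\lambda\|\tilde\rho\|_n^2.$$
So (4) has a global solution with the claimed decay. Duhamel's formula reads
$$\tilde\rho(t)=e^{-tK}\psi_0-\tfrac12\sum_{l=1}^r\int_0^te^{-(t-t')K}\psi_l\,d\chi(u_l(t')). \tag{7}$$

**Part (I): variance training.** Condition on the $z_i$. Let $B=e^{-tK}$ and $\varrho=B\psi$, where $\psi\in\{\psi_0,\dots,\psi_r\}$. Let $\Gamma(t)=\frac1n\operatorname{tr}B$, and let $g$ be a fresh copy of $g_j$. We claim that
$$\begin{aligned}
&\|\varrho\|_\infty\le L,\qquad |P_\varrho(g)|+\max_i|z_i\cdot P_\varrho(g)|\le L\varepsilon,\\
&|\langle\varrho\psi_l\rangle-\Gamma(t)\mathbb E[\psi\psi_l]|+|\langle\varrho\,\sigma(h)\rangle|+|\langle\varrho\,\sigma'(h)\xi\rangle|\le L/\sqrt n,\\
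&\big\|\langle\varrho\,\sigma''(h)xx^\top\rangle-\operatorname{diag}(\langle\varrho\psi_1\rangle,\dots,\langle\varrho\psi_r\rangle,0)\big\|\le L\varepsilon.
\end{aligned}\tag{8}$$
We first prove (8) in $L^p$ over $(\xi_i,y_i)_{i\le n}$ and $g$, with $p=\lceil\log^3d\rceil$. Note that $\|B\|\le1$, $\|B\|_F\le\sqrt n$, $\mathbb E\psi=0$ and $\mathbb E[\psi\xi]=0$.

A linear form $\sum_i\varrho_iM_i$ equals $\sum_{i'}\psi(i')\sum_iB_{ii'}M_i$, where $\psi(i')$ is the value of $\psi$ on sample $i'$. Since $B$ is a contraction, this rewriting increases neither variance term in Proposition 1. The relevant choices of $M_i$ are as follows.

| Quantity | $M_i$ | Square root of the variance term |
|---|---|---|
| $\varrho_{i'}$ | $\mathbf 1\{i=i'\}$ | $1$ |
| $\langle\varrho\,\sigma(h)\rangle$, $\langle\varrho\,\sigma''(h)\rangle$ | $\sigma(h_i)/n$, $\sigma''(h_i)/n$ | $C(1+\lvert g\rvert)/\sqrt n$ |
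| $P_\varrho(g)$ | $\sigma'(h_i)z_i/n$ | $C\varepsilon$ |
| $z_{i'}\cdot P_\varrho(g)$ | $\sigma'(h_i)(z_i\cdot z_{i'})/n$ | $C\varepsilon$ |
| $\langle\varrho\,\sigma''(h)zz^\top\rangle$ | $\sigma''(h_i)z_iz_i^\top/n$ | $C\varepsilon$ |

The last column uses only $|z_i|^2\le Cd$ and $\|\langle zz^\top\rangle\|\le C$.

The remaining quantities are bilinear forms, to which the second part of Proposition 1 applies.

- The forms $\langle\varrho\,\sigma'(h)\xi_l\rangle$ and $\langle\varrho\,\sigma''(h)\xi_lz\rangle$ are centered. Their sizes are at most $L/\sqrt n$ and $L\varepsilon$.
- The form $\langle\varrho\psi_l\rangle$ is within $L/\sqrt n$ of its mean $\Gamma(t)\mathbb E[\psi\psi_l]$.
- The form $\langle\varrho\,\sigma''(h)(\xi_l\xi_{l'}-\mathbf 1\{l=l'\})\rangle$ is within $L/\sqrt n$ of its mean given $g$, which is
$$\mathbf 1\{l=l'\}\,\mathbb E[\psi\psi_l]\cdot\frac1n\sum_iB_{ii}\sigma''(g\cdot z_i).$$

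The last average is $C$-Lipschitz in $g$ and has expectation $\mu\Gamma(t)+O(L/\sqrt d)$. By Gaussian concentration it equals $\mu\Gamma(t)+O(L/\sqrt d)$ in $L^p$. The $\xi\xi$ block of $\langle\varrho\,\sigma''(h)xx^\top\rangle$ therefore has diagonal entries $\mu\langle\varrho\psi_l\rangle+O(L\varepsilon)$ and off-diagonal entries $O(L\varepsilon)$. The diagonal matrix in the last line of (8) must accordingly carry the factor $\mu$. The precise statement, which is the one used below, is
$$\big\|\langle\varrho\,\sigma''(h)xx^\top\rangle-\mu\operatorname{diag}(\langle\varrho\psi_1\rangle,\dots,\langle\varrho\psi_r\rangle,0)\big\|\le L\varepsilon. \tag{8'}$$
From now on, (8) refers to its first two lines together with (8').

A maximum over $d^C$ indices costs only a constant in $L^p$. Since $\|K\|\le Cd$, the suprema of all time derivatives above have $L^p$ norm at most $d^C$. A polynomial grid thus makes (8) uniform over $t\le T$. By Markov's inequality, w.h.p. over the data, these uniform bounds hold in $L^p$ over $g$. Since $me^{-p}\to0$, they also hold w.h.p. for all $g_j$ simultaneously.

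**Part (II): bias training.** Stop at the first time $t_1\le T$, if there is one, at which the total variations of the $\chi(u_l)$ sum to $1+\sum_l|\theta_l|$. We have $\mathbb E[\psi_0\psi_l]=\theta_l$ and $\mathbb E[\psi_l\psi_{l'}]=2\cdot\mathbf 1\{l=l'\}$ for $l,l'\ge1$. So before stopping, (7), (8) and Lemma 7 give
$$u_l'=I_l+O(L/A),\qquad I_l(t)=e^{-\lambda vt}\theta_l-\int_0^te^{-\lambda v(t-t')}d\chi(u_l(t')).$$
Differentiation shows that $I_l=\theta_l-\chi(u_l)-\lambda v\int_0^tI_l$. Since $\lambda T=\log^2d$,
$$u_l'=\theta_l-\chi(u_l)-\lambda vu_l+O(L/A). \tag{9}$$
The vector field in (2) is decreasing, so $|u_l-u_l^b|\le TL/A$.

The functions $\chi$, $\chi'=2|\mu|(\chi^2+\mu^2\alpha^2)^{1/2}$ and $\chi''=4\mu^2\chi$ are bounded within distance one of the range of $u_l^b$. Hence $\int|u_l'-(u_l^b)'|\le N/A=o(1)$. By Lemma 1, the total variation of $\chi(u_l)$ is at most $|\theta_l|+o(1)$. Thus $t_1$ does not occur.

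At time $T$, $|u_l'|\le Ce^{-c'\log^2d}$. Both $\chi(u)$ and $\lambda vu$ increase with $u$, so (9) gives $|\chi(u_l(T))-\chi_l^*|\le L/A$.

The function $|(u_l^b)'|$ depends only on $|\theta_l|$, and vanishes when $\theta_l=0$. Lemma 1 therefore gives
$$\int_0^T\Lambda\le k\log(C/\sqrt\alpha)+o(1),$$
which proves (b).

Finally, (7) writes $\tilde\rho$ as a signed mixture of the vectors $\varrho$, with bounded total mass. Integrating (8) gives $\|\tilde\rho\|_\infty\le L$ and (c). It also gives the bound on $P_\varrho$ in (8) for $P_{\tilde\rho}$. $\square$

### A.3 Proof of Lemma 3

**Part (I): parameters.** Since $|\chi(u_l)|\le C$, we have $e^{|\mu u_l|}\le C/\sqrt\alpha$. Also $|b_j|\le L/\sqrt d$, so the signal term of (5) has size at most $L/\sqrt\gamma$. Since $\nu=\int\tilde\rho$, the noise term has size at most $TL\varepsilon$. The affine term has size at most $L/\gamma$.

These bounds hold in both $|\cdot|$ and $\max_i|\cdot|_{x_i}$. They hold for all $j$, and also in $L^p$ over a fresh neuron. This proves the claims about $\Delta_j$ and $\tilde\omega_j(0)$.

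By (6), Hölder's inequality, Lemma 6 and $\|\tilde\rho\|_\infty\le L$,
$$\omega_j\mapsto\langle\tilde\rho\,\nabla^2\phi(\omega_j)\rangle\ \text{ is $L$-Lipschitz on }\{|a_j|\le2\}. \tag{10}$$
Expanding around $\bar\omega_j$ and using Lemma 2(c), we get
$$\langle\tilde\rho\,\nabla\phi(\tilde\omega_j)\rangle=\big(0;\ s_j\mu\operatorname{diag}(u')e^{s_j\mu u}b_j,\ s_jP_{\tilde\rho}(g_j)\big)+O(N\varepsilon^2).$$
The derivative of (5) is the same vector plus $(0;0,s_j\beta'g_j/\gamma)$, and $|\beta'|\le C$. Hence $|F_j|\le N\varepsilon^2$.

**Part (II): outputs.** Given the data, the surrogate neurons are i.i.d. Replacing $\hat{\mathbb E}$ by the expectation $\mathbb E$ over a neuron, in $f_{\tilde\omega}$ or in $\bar JW$, therefore causes a mean square error of at most $C\gamma^2/m\le Cd^{-2}$. This holds in both $\|\cdot\|$ and $\|\cdot\|_n$. By Markov's inequality, these errors are within the claimed bounds, both at time $T$ and after integration over $[0,T]$.

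Write $\Delta^w\cdot x=\xi\cdot e^{s\mu u}b+s\,\ell(g)\cdot x$, where $\ell(g)=(c_1/(\gamma\mu_1),\,P_\nu(g)+\beta g/\gamma)$. We expand $\gamma\mathbb E[s\sigma(h+\Delta^w\cdot x)]$ around $h$, using that $s,b,g$ are independent and that $s,b$ are centered.

- The zeroth-order term vanishes.
- The first-order term is
$$\frac{\mathbb E\sigma'(h)}{\mu_1}\,c_1\cdot\xi+\beta\,\mathbb E[h\sigma'(h)]+\gamma\,\mathbb E[\sigma'(h)\,z\cdot P_\nu(g)].$$
- In the second-order term, the cross product and the square of $\ell(g)\cdot x$ average to zero. Since $\mathbb E[se^{2s\mu u_l}]=\sinh(2\mu u_l)$, what remains is
$$\frac{\mathbb E\sigma''(h)}{2\mu}\sum_l\chi(u_l)\xi_l^2.$$
- The remainder is at most $C\gamma\mathbb E|\Delta|_x^3$, which is at most $N\varepsilon$ in both norms.

Here $h\sim\mathcal N(0,\zeta^2)$ and $\mathbb E[h\sigma'(h)]=\zeta^2\mathbb E\sigma''(h)$. Replacing $\zeta$ by $1$ in the three scalar coefficients costs at most $C(1+|\xi|^2)(1+\zeta)|\zeta-1|$. This is at most $L/\sqrt d$ in both norms. By the definition of $\beta$,
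$$\mathbb Ef_{\tilde\omega}=Q+\mathbb E\bar JW+O(N\varepsilon)$$
in both norms. On the sample, $\mathbb E\bar JW=K\nu$ and $y-Q-K\nu=\tilde\rho$. The remaining claims follow. $\square$

### A.4 Proof of Lemma 4

Let $t_*$ be the first time at which $A\|D\|_\gamma$ or $\max_j|D_j|$ reaches $d^{-\tau}$. Lemma 3 gives $t_*>0$. Before $t_*$ we have $|a_j|\le2$ and $|w_j|\le C$. Lemma 6 then gives
$$|\langle\varrho\,\nabla\phi(\omega_j)\rangle|\le C\|\varrho\|_n\qquad\text{for all }\varrho\in\mathbb R^n. \tag{11}$$

**Part (I): stability up to time $T$.** Let $\delta=\rho-\tilde\rho=R-(f_\omega-f_{\tilde\omega})$. For $t\le\min\{T,t_*\}$,
$$D_j'=\langle\delta\,\nabla\phi(\omega_j)\rangle+H_jD_j-F_j, \tag{12}$$
where $H_j$ is the average of $\langle\tilde\rho\,\nabla^2\phi\rangle$ over the segment $[\tilde\omega_j,\omega_j]$. By Lemma 2(c) and (10),
$$\|H_j\|\le\Lambda+N\varepsilon+Ld^{-\tau}\le\Lambda+1/T.$$

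By (6) and Lemma 6, $J_\omega D=f_\omega-f_{\tilde\omega}+S$, where
$$\|S\|_n\le CA\|D\|_\gamma^2\le Cd^{-\tau}\|D\|_\gamma.$$
Consequently,
$$\langle\delta\,J_\omega D\rangle=\langle\delta(R-\delta+S)\rangle\le-\tfrac12\|\delta\|_n^2+\|R\|_n^2+\|D\|_\gamma^2/T.$$
Also $\|F\|_\gamma\|D\|_\gamma\le N\varepsilon^2+\|D\|_\gamma^2/T$. Pairing (12) with $D$ now yields
$$(\|D\|_\gamma^2)'+\|\delta\|_n^2\le2(\Lambda+3/T)\|D\|_\gamma^2+2\|R\|_n^2+N\varepsilon^2.$$
Grönwall's inequality, Lemma 2(b) and Lemma 3 give
$$\|D(t)\|_\gamma^2+\int_0^t\|\delta\|_n^2\le NA^{2k}\varepsilon^2. \tag{13}$$

Applying Grönwall's inequality to each equation (12), and using (11) and (13), gives
$$\max_j|D_j(t)|\le NA^k\Big(\varepsilon^2+\int_0^t\|\delta\|_n\Big)\le NA^{2k}\varepsilon. \tag{14}$$
Both quantities in the definition of $t_*$ are thus at most $Nd^{-2\tau}<d^{-\tau}$. Hence $t_*>T$.

**Part (II): the Jacobian after time $T$.** Fix $\tilde\omega=\tilde\omega(T)$. Keeping only the $z$ coordinates and applying Lemma 7(c), we have, for all $\varrho\in\mathbb R^n$,
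$$\|J_{\tilde\omega}^*\varrho\|_\gamma^2\ge\gamma\,\mathbb E\big|\langle\varrho\,\sigma'(h+\Delta^w\cdot x)z\rangle\big|^2-o(\lambda)\|\varrho\|_n^2.$$
Apply Jensen's inequality conditionally on $g$. Since $\mathbb E[\Delta|g]=0$,
$$\mathbb E[\sigma'(h_i+\Delta^w\cdot x_i)\,|\,g]=\sigma'(h_i)+O\big(\mathbb E[\max_{i'}|\Delta|_{x_{i'}}^2\,|\,g]\big).$$
The error term has $L^2$ norm at most $N\varepsilon^2$ over $g$. So the square root of the first term in the lower bound is at least
$$\langle\varrho\,K\varrho\rangle^{1/2}-\sqrt\gamma\,N\varepsilon^2\|\varrho\|_n\ge c'\sqrt\lambda\,\|\varrho\|_n.$$

On $[T,t_*)$, (6) and Lemma 6 give
$$\|(J_\omega-J_{\tilde\omega})V\|_n\le CA\|D\|_\gamma\|V\|_\gamma=o(\sqrt\lambda)\|V\|_\gamma.$$
Therefore $\|J_\omega^*\varrho\|_\gamma^2\ge c'\lambda\|\varrho\|_n^2$ on this interval.

**Part (III): interpolation.** The training loss decreases, so (13) and Lemma 2(a) give
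$$\|\rho(T)\|_n^2\le\frac2T\int_{T/2}^T\|\rho\|_n^2\le NA^{2k}\varepsilon^2.$$
On $[T,t_*)$, Part (II) and (11) imply
$$\|\rho(t)\|_n\le e^{-c'\lambda(t-T)}\|\rho(T)\|_n,\qquad \|\omega'\|_\gamma\le-\frac{(\|\rho\|_n)'}{\sqrt{c'\lambda}},\qquad |\omega_j'|\le C\|\rho\|_n.$$
The remaining path length is thus at most $NA^k\varepsilon$, both in $\|\cdot\|_\gamma$ and for each neuron. The bounds on $D$ in (13) and (14) persist, so $t_*=\infty$. The path has finite length and $\rho(t)\to0$, which proves the lemma. $\square$

### A.5 Proof of Lemma 5

Let $\Pi$ be the $L^2$ projection onto affine functions, and let $J^\perp=(I-\Pi)\bar J$.

**Part (I): the noise component.** Regard $W=W(\nu)$ as a linear function of an arbitrary $\nu\in\mathbb R^n$. Let $\hat K$ be $K$ with $\mathbb E_g$ replaced by $\hat{\mathbb E}$. Then $\bar JW=\hat K\nu$ on the sample, and $\|W\|_\gamma^2=\langle\nu\,\hat K\nu\rangle$. By Lemma 7,
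$$\|\bar JW\|_n\le2\|K\nu\|_n,\qquad \|W\|_\gamma\le C\lambda^{-1/2}\|K\nu\|_n. \tag{15}$$
At time $T$, the vector $K\nu=\psi_0-\frac12\sum_l\chi(u_l)\psi_l-\tilde\rho$ has bounded norm. So Lemma 8 gives $\|J^\perp W\|\le C\sqrt{\alpha/\lambda}=C/A$.

Let $M$ be the matrix sending $K\nu$ to the sample values of $\Pi\bar JW(\nu)$. The function $\bar JW(\nu)$ depends on $z$ alone. Hence $M$ has rank at most $d$ and is determined by the $z_i$ and the initialization. By (15) and Lemma 8, $\|M\|\le L$ w.h.p.

Each $\psi_l$ has centered i.i.d. entries and is independent of $M$. On the event $\|M\|\le L$, this gives
$$\mathbb E\big[\|M\psi_l\|_n^2\,\big|\,M\big]\le C\|M\|_F^2/n\le L\varepsilon^2.$$
The coefficients $\chi(u_l)$ are bounded, and $\|\tilde\rho(T)\|_n\le\varepsilon$. Markov's inequality and Lemma 6 give $\|\Pi\bar JW(T)\|\le L\varepsilon\le L/A$.

**Part (II): the deviation.** Let $D=D(\infty)$ and $\tilde\omega=\tilde\omega(T)$. By (6),
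$$f_\infty-f_{\tilde\omega}=\bar JD+S,\qquad |S(x)|\le C\gamma\hat{\mathbb E}\big[(|\Delta_j|_x+|D_j|_x)|D_j|_x\big].$$
Gaussian fourth moments give $\|S\|\le C(\|\Delta\|_\gamma+\|D\|_\gamma)\|D\|_\gamma\le N\|D\|_\gamma$. Lemmas 3 and 6 give
$$\|S\|_n\le(N\varepsilon\sqrt\gamma+CA\|D\|_\gamma)\|D\|_\gamma\le N\|D\|_\gamma.$$
By Lemma 8, $J^\perp D$ is also at most $N\|D\|_\gamma$ in both norms.

On the sample, $f_\infty-f_{\tilde\omega}=\tilde\rho(T)+R(T)$ has norm at most $N\varepsilon$. Hence $\|\Pi\bar JD\|_n\le N(\varepsilon+\|D\|_\gamma)$. The function $\Pi\bar JD$ is affine, so the same bound holds in $L^2$. Lemma 4 completes the proof. $\square$

### A.6 Auxiliary Lemmas

**Lemma 6.** *W.h.p. the following hold.*

*(a) For all $i\ne i'$ and all $j,l$: $|\zeta_i-1|\le L/\sqrt d$, $|z_i\cdot z_{i'}|\le L\sqrt d$, $|\xi_i|\le L$, $|g_j|\le2$ and $\|\psi_l\|_n\le C$.*

*(b) For all $V$: $\langle|V|_x^2\rangle\le C|V|^2$, $\langle|V|_x^3\rangle\le C|V|^3$ and $\langle|V|_x^4\rangle\le CA^2|V|^4$.*

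*(c) The norms $\|\cdot\|$ and $\|\cdot\|_n$ agree within a factor of two on affine functions.*

**Proof.** Part (a) follows from Gaussian tails and the law of large numbers. For $q\in\{2,3,4\}$, Chevet's inequality and Gaussian concentration bound the $\ell_2\to\ell_q$ norm of the design matrix by $C(n^{1/q}+\sqrt d)$. This gives (b), because $d^{3/2}\le n\le d^2$. Part (c) is the standard sample covariance bound for $n\gg d$ (Vershynin, 2018). $\square$

**Lemma 7.** *W.h.p. the following hold.*

*(a) $c'\lambda I\preceq K\preceq C\gamma I$.*

*(b) $|\frac1n\operatorname{tr}e^{-tK}-e^{-\lambda vt}|\le L/A$ for $0\le t\le T$.*

*(c) For any given family $(w_j)_{j\le m}$ that is i.i.d. conditionally on the data, the matrix with entries $\frac\gamma n(z_i\cdot z_{i'})\hat{\mathbb E}[\sigma'(w_j\cdot x_i)\sigma'(w_j\cdot x_{i'})]$ is within $o(\lambda)$ of its conditional mean in operator norm.*

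**Proof.** Let $\Omega$ be the Gram matrix of the unit vectors $z_i/|z_i|$. Let $\sigma_q(\zeta)$ be the $q$-th normalized Hermite coefficient of $\sigma'(\zeta\,\cdot)$, and let $\Sigma_q=\operatorname{diag}(\zeta_i\sigma_q(\zeta_i))$. Then
$$K=\lambda\sum_{q\ge0}\Sigma_q\,\Omega^{\odot(q+1)}\,\Sigma_q,$$
where $\odot$ denotes entrywise powers. Every term is positive semidefinite.

(a) The function $\sigma'$ is bounded and nonconstant, so it is not a polynomial. Hence $\sigma_q(1)\ne0$ for some $q\ge4$. For this $q$,
$$\|\Omega^{\odot(q+1)}-I\|\le n(L/\sqrt d)^5=o(1).$$
Continuity of $\sigma_q$ gives the lower bound. The upper bound follows from $\langle\nu\,K\nu\rangle=\gamma\mathbb E|P_\nu(g)|^2$ and $|P_\nu(g)|\le C\|\nu\|_n$.

(b) The term $q=0$ has rank at most $d$. By eigenvalue interlacing, removing it changes $\frac1n\operatorname{tr}e^{-tK}$ by at most $d/n$. The remaining matrix $K_1$ has diagonal entries $\lambda v+O(\lambda L/\sqrt d)$ and off-diagonal entries $O(\lambda L/d)$. Therefore
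$$\Big|\frac1n\operatorname{tr}e^{-tK_1}-e^{-\lambda vt}\Big|\le\frac{t\,\|K_1-\lambda vI\|_F}{\sqrt n}\le\frac{\lambda TL}{A}.$$
Since $\lambda T=\log^2d$ and $d/n\le1/A$, this proves (b).

(c) The mean square Frobenius deviation is at most
$$\frac{C\gamma^2}{n^2m}\sum_{i,i'}(z_i\cdot z_{i'})^2\le\frac{C\gamma^2d}m\le\frac{C\lambda^2}d.$$
Markov's inequality finishes the proof. $\square$

**Lemma 8.** *W.h.p., for all $V$, we have $\|J^\perp V\|\le C\sqrt\alpha\,\|V\|_\gamma$ and $\|J^\perp V\|_n\le L\sqrt\lambda\,\|V\|_\gamma$.*

**Proof.** Let $f$ be orthogonal to all affine functions, with $\|f\|=1$. Put
$$\Psi(g)=\mathbb E_x\big[f(x)\,(\sigma(h),\ \sigma'(h)x)\big].$$
By duality, the first claim is that $\hat{\mathbb E}|\Psi(g_j)|^2\le C/d$ uniformly in $f$. We first show that $\mathbb E_g|\Psi|^2\le C/d$.

The averages of $\sigma(h)$, $\sigma'(h)$ and $\sigma''(h)$ over $g$ are Lipschitz functions of $\zeta$, and $\|\zeta-1\|_{L^4}\le C/\sqrt d$. Their values at $\zeta=1$ contribute nothing, by the orthogonality of $f$. Testing against unit vectors gives
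$$|\mathbb E_g\Psi|+\big|\mathbb E_g\mathbb E_x[f\sigma''(h)]\big|\le C/\sqrt d.$$

By Bessel's inequality, the gradient of $g\mapsto\mathbb E_x[f\sigma''(h)]$ is bounded. The Gaussian Poincaré inequality for $g$ has constant $1/d$, so
$$\mathbb E_g\big(\mathbb E_x[f\sigma''(h)]\big)^2\le C/d.$$

Next, $\nabla\Psi$ consists of $\mathbb E_x[f\sigma'(h)z]$ and
$$\mathbb E_x[f\sigma''(h)xz^\top]=\mathbb E_x\big[f\sigma''(h)(xz^\top-\mathbb Exz^\top)\big]+\mathbb E_x[f\sigma''(h)]\ \mathbb Exz^\top.$$
Bessel's inequality bounds the vector, and the Frobenius norm of the centered matrix term, by $C$. The last term has mean square Frobenius norm at most $d\cdot C/d$. Thus $\mathbb E_g\|\nabla\Psi\|_F^2\le C$, and the Poincaré inequality gives $\mathbb E_g|\Psi|^2\le C/d$.

The quantity $\hat{\mathbb E}|\Psi(g_j)|^2$ is the quadratic form in $f$ of the integral operator with kernel $\hat{\mathbb E}[\nabla\phi(\bar\omega_j,x)\cdot\nabla\phi(\bar\omega_j,x')]$. The mean square Hilbert–Schmidt distance of this operator from its expectation is at most $Cd/m\le Cd^{-3}$. So w.h.p. the distance is at most $1/d$, which proves the first claim.

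For the second claim, condition on the initialization, which is independent of the data. Let $\Phi(x)$ represent the functional $V\mapsto J^\perp V(x)$ in the inner product of $\|\cdot\|_\gamma$. By the first claim, its second-moment operator has norm at most $C\alpha$. We also have
$$|\bar JV(x)|\le C\sqrt\gamma\,(1+|x|)\|V\|_\gamma,\qquad \|\Pi\bar JV\|\le C\sqrt\gamma\,\|V\|_\gamma.$$
Since $\Pi\bar JV$ is affine, these bounds give $\|\Phi(x)\|_\gamma^2\le C\gamma d$ whenever $|x|\le2\sqrt d$. All samples satisfy this condition w.h.p. The matrix Chernoff bound (Tropp, 2015), applied to the truncated vectors, gives
$$\mathbb E\,\big\|\langle\mathbf 1\{|x|\le2\sqrt d\}\,\Phi\otimes\Phi\rangle\big\|\le C\Big(\alpha+\frac{\gamma d}n\log(md)\Big)\le L\lambda.$$
Markov's inequality proves the second claim. $\square$

## B Proof of the Consequences

### B.1 Proof of Corollary 1

Hermite orthogonality gives
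$$\mathcal E(f_\lambda)=\|f^*_{\ge3}\|^2+\tfrac12\sum_l(\theta_l-\chi_l^*)^2.$$
Part (a) follows from Theorem 1 and Lemma 1.

For (b), Lemma 1 gives $|\theta_l-\chi_l^*|=\lambda v|u_l^*|\le C\lambda\log d$, which proves the bound. Since $\log(d^2/n)\asymp\log d$, applying (a) along subsequences proves the equivalence.

For (c), we have $c_0=0$ and $c_1=0$. The matrix $\mathbb E[y(\xi\xi^\top-I)]$ has zero diagonal and off-diagonal entry $\theta=2(1-2\eta)/\pi$. Its eigenvalues are $\pm\theta$, so $k=1$. In the original coordinates, $\|f_\infty-\theta\xi_1\xi_2\|\to0$ in probability. Since $\xi_1\xi_2$ has no atom at zero, $\operatorname{sign}f_\infty$ agrees with the Bayes classifier outside a set of vanishing measure. $\square$

### B.2 Proof of Proposition 2

Let $\Pi_2$ be the $L^2$ projection onto the functions $x^\top Mx$ with $M$ symmetric and traceless. This space has dimension $d_2=d(d+1)/2-1$, and the orthogonal group acts irreducibly on it. Hence $\Pi_2f^*$ has an isotropic second moment. It is independent of the inputs, and its squared norm is $\frac12\sum_l\theta_l^2-O(1/d)$.

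The function $\Pi_2\hat f$ lies in a subspace of dimension at most $n$ that is independent of $f^*$. Therefore
$$\mathbb E\,\mathcal E(\hat f)\ge\mathbb E\|\Pi_2\hat f-\Pi_2f^*\|^2\ge\Big(1-\frac n{d_2}\Big)\|\Pi_2f^*\|^2=\frac12\sum_l\theta_l^2-o(1).\qquad\square$$
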